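# Classifier-Free Guidance in High Dimension: A Sharp √d Threshold for Log-Concave Classes with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Pavasovic, Verbeek, Biroli and Mézard argued that classifier-free guidance (CFG) samples the correct class of a well-separated Gaussian mixture as the dimension $d$ grows. We determine when this holds in total variation, for the stochastic sampler with exact scores. The target class is strongly log-concave and has probability $p\le 1/2$. The remaining data is arbitrary, subject to a tail bound and a linear margin of order $\sqrt d$. For guidance weight $\omega$, set
$$\Lambda=\frac{2\omega}{2\omega+1}\log\frac{2\omega+1}{p},$$
and suppose that the logarithm is $o(d)$. If the target is also log-smooth, the error has order exactly $\min(1,\Lambda/\sqrt d)$. Our upper bound covers every state-dependent weight in $[0,\omega]$, and a mixture of two Gaussians attains it asymptotically. For $K$ Gaussian classes with random Gaussian centres and fixed $\omega$, we find the whole transition. It occurs at $\log K\asymp\sqrt d$, far below the exponential scale that mean-field theory identifies for normalized moments.

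## 1 Introduction

CFG (Ho and Salimans, 2022) extrapolates from the unconditional score of a diffusion model past the conditional one. The resulting sampler does not in general produce the conditional law. Pavasovic et al. (2025) found a "blessing of dimensionality": for two Gaussians centred at $\pm m$ with $|m|^2=d$, and a fixed weight, the discrepancy disappears as $d\to\infty$. Their argument is at the level of rigour of statistical physics, and they outline an extension to finitely many Gaussians.

This leaves three questions. How large is the error? Does the effect need Gaussian data? How many classes, and how much guidance, can it withstand? We make three contributions, all for the stochastic sampler with exact scores.

**(1) A necessary and sufficient condition.** Suppose the target is strongly log-concave and log-smooth, the other data obeys margin and tail conditions at scale $\sqrt d$, and $\log((2\omega+1)/p)=o(d)$. Then CFG is asymptotically exact if and only if $\Lambda=o(\sqrt d)$ (Theorem 1). In particular, both $\omega$ and $1/p$ may be as large as $e^{o(\sqrt d)}$. The sufficient half needs no smoothness and covers schedules and bounded non-linear guidance.

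**(2) Exact asymptotics.** We compute the error, including its constant, for two Gaussians and for many Gaussians with random centres (Theorem 2). In the second model, with variance $\sigma^2$, fixed $\omega$ and $\log K\sim\lambda\sqrt d$, the error tends to $2\Phi\big(\sigma\lambda\omega/(2\omega+1)\big)-1$. Here $\Phi$ is the standard normal distribution function.

**(3) A finite-dimensional bound without a margin.** For a strongly log-concave target and sub-Gaussian rival classes, separation of the means alone gives a dimension-free bound, which is linear in $\omega$ (Theorem 3).

## 2 Related work

**Theory of CFG.** Wu et al. (2024), Chidambaram et al. (2024) and Bradley and Nakkiran (2024) describe how guidance changes the sampled law in specific mixtures. Cao et al. (2026) study its effect on the support. Li and Jiao (2025) show for general data that the reciprocal class posterior is a martingale without guidance and gains a negative drift with it. Skreta et al. (2025) derive Feynman–Kac weights for CFG. Xu et al. (2026) give the Itô equation for the log-posterior and the exact likelihood ratio between guided path laws. Our Lemma 1 is largely a restatement of these identities.

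Xu et al. also bound the total variation bias through a Girsanov energy. In our setting that argument gives $\omega\sqrt{\log(1/p)/2}$, which does not decay with $d$.

**High-dimensional analyses.** Pavasovic et al. build on the speciation picture of Biroli et al. (2024). The closest later work is Ventura et al. (2026), who treat $K$ Gaussians with random centres by a heuristic mean-field theory. They predict that distortions vanish whenever $\log K=o(d)$. Their observables are the mean shift normalized by $d$ and a variance ratio. Theorem 2 does not contradict that prediction. It shows that, in the same model, the generated and target laws become asymptotically singular throughout $\sqrt d\ll\log K\ll d$.

**Tools.** We use stochastic localization coordinates (Eldan, 2013; Montanari, 2023). Controlling $\Phi^{-1}$ of a posterior probability is an idea from Bakry and Ledoux (1996). Gopi et al. (2022) prove a related Gaussian comparison for perturbations of strongly log-concave measures. The counting step in Appendix D is the standard one for the random energy model (Derrida, 1981).

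## 3 Background and high-level discussion

### 3.1 General setup

The data law on $\mathbb R^d$ is $P_0=p\mu+(1-p)\nu$, where $\mu$ is the target class and $0<p\le1/2$. The forward process is $dx=-x\,dt+\sqrt2\,dB$. Let $S_t(x)$ and $S_t(x,c)$ be the scores of $P_0$ and $\mu$ at time $t$, and put $\delta S=S_t(x,c)-S_t(x)$. In backward time $\bar t=-t$, the guided sampler is
$$dx=\big(x+2S_t(x,c)+2w\,\delta S\big)\,d\bar t+\sqrt2\,dB,\tag{1}$$
started from pure noise at $t=\infty$.

A *weight rule* $w$ is any progressively measurable functional of the trajectory with values in $[0,\omega]$, where $\omega>0$. Standard CFG is $w\equiv\omega$. We write $\mu^w$ for the law of the output. Appendix A constructs it.

Define
$$\kappa=\frac{2\omega}{2\omega+1},\qquad L=\log\frac{2\omega+1}{p},\qquad \Lambda=\kappa L,$$
$$n=n(\omega,p)=2\omega\int_0^{(1-p)/p}(1+r)^{2\omega}\int_r^\infty\frac{d\rho}{\rho(1+\rho)^{2\omega+1}}\,dr .$$
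Lemma 2 shows that
$$|n-\Lambda|\le2\kappa,\qquad \Lambda/2\le n\le4\Lambda.\tag{2}$$
Finally, $\varphi=\Phi'$, and $\Psi(x)=2\Phi(x/2)-1$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(x,1)$.

### 3.2 From speciation to the final error

The proof has three steps, which we first state informally.

**Result I.** Guidance lowers the posterior log-odds against the target by a total amount whose mean is at most $n$. This holds for every data law and weight rule (Lemma 2).

**Result II.** With a margin $\gamma$, each unit of log-odds costs a displacement of at most about $1/\gamma$. Guidance becomes negligible before the margin can degrade (Lemma 3).

**Result III.** A displacement of length $V$ changes the output by no more than a Gaussian shift of $\sigma V$ standard deviations, where $\sigma^2$ is the log-concavity parameter of the target (Appendix C).

Together these point to an error of $\Psi(\sigma n/\gamma)$.

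## 4 CFG in the high-dimensional limit

### 4.1 Theoretical framework

Fix $\sigma>0$ and $b\ge\max(1,4\sigma^2)$. Everything else may depend on $d$. Let $m$ be the mean of $\mu$.

- **(A1)** $\mu(dx)=e^{-U(x)}dx$, where $U-|x|^2/(2\sigma^2)$ is convex. The value $+\infty$ is allowed.
- **(A2)** There are a unit vector $\mathbf e$ and $\gamma\ge\sqrt d/b$ such that $\mathbb E_\nu \exp\big(\lambda[\mathbf e\cdot(X-m)+\gamma]\big)\le e^{b\lambda^2/2}$ for all $\lambda\ge0$.
- **(A3)** $\mathbb E_\nu \exp(|X-m|^2/b)\le e^{bd}$.
- **(A4)** $L=o(d)$.

Call a law *$\sigma^2$-sub-Gaussian* if $\mathbb E\,e^{\theta\cdot(X-\mathbb EX)}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. Conditions (A2) and (A3) hold, for suitable $b$, for any mixture of such laws whose means lie within $O(\sqrt d)$ of $m$ and have a convex hull at distance $\gamma\gtrsim\sqrt d$ from $m$. The number of components is unrestricted.

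### 4.2 Key findings: the threshold

**Theorem 1.** *Assume (A1)–(A4), and let $d\to\infty$.*

*(i) For every weight rule,*
$$\mathrm{TV}(\mu^w,\mu)\le(1+o(1))\,\Psi(\sigma n/\gamma).$$

*(ii) Suppose also that $w\equiv\omega$, and that $U\in C^2(\mathbb R^d)$ with $\nabla^2U\preceq bI$. There are $c,C>0$, depending only on $\sigma$ and $b$, such that for large $d$*
$$c\min(1,\Lambda/\sqrt d)\le\mathrm{TV}(\mu^\omega,\mu)\le C\min(1,\Lambda/\sqrt d).$$
*Thus the error tends to $0$ if and only if $\Lambda=o(\sqrt d)$. It tends to $1$ if $\Lambda/\sqrt d\to\infty$.*

**Theorem 2.** *Let $w\equiv\omega$.*

*(a) Let $\mu=\mathcal N(m,\sigma^2I)$ and $\nu=\mathcal N(m-\gamma\mathbf e,\sigma^2I)$, with $\gamma\asymp\sqrt d$ and $L=o(d)$. Then*
$$\mathrm{TV}(\mu^\omega,\mu)=(1+o(1))\,\Psi(\sigma n/\gamma).$$

*(b) Let $P_0=K^{-1}\sum_{k\le K}\mathcal N(m_k,\sigma^2I)$, with independent centres $m_k\sim\mathcal N(0,I_d)$ and target $k=1$. Fix $\omega$, and let $K\to\infty$ with $\log K=o(d)$. Then, in probability over the centres,*
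$$\mathrm{TV}(\mu^\omega,\mu)\Big/\Psi\Big(\frac{\sigma\kappa\log K}{\sqrt d}\Big)\to1 .$$
*If $\log K=O(\sqrt d)$, then also*
$$\mathrm{TV}\Big(\mu^\omega,\ \mathcal N\big((1+\sigma^2\kappa\tfrac{\log K}{d})\,m_1,\ \sigma^2I\big)\Big)\to0 .$$

Part (a) shows that Theorem 1(i) cannot be improved as a function of $\sigma,\gamma,\omega,p$. Part (b) shows that the distortion at the threshold is a pure overshoot of the mean.

The model of Pavasovic et al. has $p=1/2$ and $\gamma=2\sqrt d$. For fixed $\omega$, part (a) gives
$$\mathrm{TV}(\mu^\omega,\mu)\sim\frac{\sigma\,n(\omega,1/2)}{2\sqrt{2\pi d}},$$
where for example $n(\frac12,\frac12)=2\log2-\frac12$. For $\omega=e^{\lambda\sqrt d}$, the error tends to $2\Phi(\sigma\lambda/4)-1$.

### 4.3 Key findings: finite dimension, without a margin

The next result allows the target mean to lie in the convex hull of the other means.

**Theorem 3.** *Let $P_0=p\mu+\sum_{k=2}^Kp_k\mu_k$, where $\mu$ satisfies (A1). Suppose each $\mu_k$ is $\sigma^2$-sub-Gaussian, with mean at distance at least $\Delta$ from $m$. Then, for $w\equiv\omega$ and every $d$,*
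$$\mathrm{TV}(\mu^\omega,\mu)\le C\,\frac{\sigma\omega\log(K/p)}{\Delta},$$
*where $C$ is universal.*

For equal class weights, fixed $\omega$ and $\Delta\asymp\sqrt d$, the condition $\log K=o(\sqrt d)$ therefore suffices for every arrangement of the means. By Theorem 2(b), it cannot be weakened.

## 5 Generalized classifier-free guidance

Theorem 1(i) applies directly to bounded non-negative schedules, guidance intervals and clipped non-linear rules. For Gaussian mixtures it also controls the unclipped power-law rule of Pavasovic et al.

**Corollary 4.** *Let every class be Gaussian with covariance $\sigma^2I$. Suppose the rival means lie within $O(\sqrt d)$ of $m$, their convex hull is at distance $\gtrsim\sqrt d$ from $m$, and $\log(1/p)=o(d)$. Fix $\omega_0>0$ and $\alpha>-1$, and use $w=\omega_0|\delta S|^\alpha$ in (1). Then*
$$\mathrm{TV}(\mu^w,\mu)=O\Big(\frac{\log(1/p)+\log d}{\sqrt d}\Big).$$

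*Proof.* Here $\delta S=e^{-t}(m-\bar m)/(1+(\sigma^2-1)e^{-2t})$, where $\bar m$ is a convex combination of the means. Hence $|\delta S|\le C\sqrt d\,e^{-t}$. For $\alpha\ge0$, the weight is bounded by a polynomial in $d$, and Theorem 1(i) applies.

For $\alpha<0$, let $\eta=d^{-1/(1+\alpha)}$ and clip $w$ at $\omega_0\eta^\alpha$. Theorem 1(i) applies to the clipped rule. Removing the clip changes the drift in (1) by at most $2\omega_0\min(\eta,C\sqrt d\,e^{-t})^{1+\alpha}$. Girsanov's theorem then defines the unclipped process and bounds its relative entropy from the clipped one by
$$\omega_0^2\int_0^\infty\min(\eta,C\sqrt d\,e^{-t})^{2+2\alpha}\,dt=O(d^{-2}\log d).$$
Pinsker's inequality finishes the proof. ∎

## 6 Conclusion

Under (A1)–(A4) and log-smoothness, the ratio $\Lambda/\sqrt d$ decides whether CFG samples its target. The guidance weight and the rarity of the class enter through a single logarithm, and two Gaussians are asymptotically the worst case.

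**Limitations and future work.** We assume exact scores, continuous time and the stochastic sampler (1). We make no claim about deterministic samplers, multimodal target classes, or the exact error when $L\asymp d$. We have not determined the optimal dependence on $\omega$ in Theorem 3.

## Appendix A. The guided process and its log-odds

We use two published facts about a law satisfying (A1).

- **Convex order** (Hargé, 2004). For convex $h$ and standard Gaussian $G$, $\mathbb E\,h(X-m)\le\mathbb E\,h(\sigma G)$. In particular, the law is $\sigma^2$-sub-Gaussian.
- **Poincaré inequality** (Brascamp and Lieb, 1976). For Lipschitz $h$, $\operatorname{Var}h\le\sigma^2\,\mathbb E|\nabla h|^2$.

### A.1 Change of coordinates

For a law $\rho$, set
$$Z_\rho(s,y)=\int e^{y\cdot x-s|x|^2/2}\rho(dx),\qquad \rho_{s,y}(dx)=Z_\rho^{-1}e^{y\cdot x-s|x|^2/2}\rho(dx).$$
Let $a_\rho=\nabla\log Z_\rho$ be the mean of $\rho_{s,y}$. All our laws have Gaussian tails, so these functions are smooth for $s\ge0$. The law $\mu_{s,y}$ satisfies (A1) with $\sigma_s^2=\sigma^2/(1+\sigma^2s)$ in place of $\sigma^2$. Define
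$$g=a_\mu-a_\nu,\quad r=\frac{(1-p)Z_\nu}{pZ_\mu},\quad \ell=\log r,\quad q=\frac r{1+r},\quad F=\log(1+r).$$

Put $s=e^{-2t}/(1-e^{-2t})$ and $Y_s=\sqrt{s(1+s)}\,x$. Tweedie's formula reads $S_t(x,c)=\sqrt{s(1+s)}\,a_\mu-(1+s)x$, and similarly for $P_0$. It turns (1) into
$$dY=a_\mu(s,Y)\,ds+dD+dB,\qquad dD=wqg\,ds,\qquad Y_0=0.\tag{3}$$
The output is $\lim_{s\to\infty}Y_s/s$. Translating the data by $-m$ replaces $Y_s$ by $Y_s-sm$, so we assume $m=0$ throughout.

Let $\mathbb P$ be the path law for $w=0$. It is the law of $sX+B'_s$, where $X\sim\mu$ and $B'$ is an independent Brownian motion. Under $\mathbb P$, the conditional law of $X$ given $\mathcal F_s$ is $\mu_{s,Y_s}$.

Let $\mathbb Q$ be the guided path law. Unmarked expectations refer to $\mathbb Q$. For a bounded stopping time $\tau$, let $\mu^{w,\tau}=\mathbb E\,\mu_{\tau,Y_\tau}$ be the output law when guidance is switched off at $\tau$. Define processes starting from zero by
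$$dA=|g|^2ds,\qquad dN=wq\,dA,\qquad dV=|dD|.$$
Since $\partial_sZ_\rho+\frac12\operatorname{tr}\nabla^2Z_\rho=0$ and $\nabla\ell=-g$, Itô's formula gives
$$d\ell=-g\cdot dB-\tfrac12dA-dN,\qquad dF=-qg\cdot dB-(w+\tfrac12)q^2dA.\tag{4}$$
Thus $N$ is the amount by which guidance has lowered the log-odds.

### A.2 Basic estimates

**Lemma 1.** *The law $\mathbb Q$ exists and $\mathbb Q\ll\mathbb P$. For every bounded stopping time $\tau$:*

*(a) $\mathbb E\int_\tau^\infty(w+\frac12)q^2dA\le\mathbb EF_\tau$, and $\mathrm{TV}(\mu^w,\mu^{w,\tau})\le\omega\sqrt{\mathbb EF_\tau/(4\omega+2)}$.*

*(b) If $w\equiv\omega$, then $\mathbb Q\le p^{-\omega}\mathbb P$.*

*(c) The process $r$ is a supermartingale, $\mathbb E[\sqrt{r_\tau}\,e^{A_\tau/8}]\le\sqrt{r_0}$, and $\mathbb E\,e^{N_\tau/2}\le e^L$.*

*Proof.* Under $\mathbb P$, let $\mathcal E$ be the stochastic exponential of $\int wqg\cdot dB$. Let $\tau_j=j\wedge\inf\{s:|Y_s|\ge j\}$. Under $\mathcal E_{\tau_j}\mathbb P$, equations (3) and (4) hold up to $\tau_j$. We have $F\ge0$, $F_0=\log(1/p)$ and
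$$\tfrac12w^2\le\frac{\omega^2}{2\omega+1}(w+\tfrac12).$$
So (4) gives $\mathbb E_{\mathbb P}[\mathcal E_{\tau_j}\log\mathcal E_{\tau_j}]\le\omega^2F_0/(2\omega+1)$. Hence $(\mathcal E_{\tau_j})$ is uniformly integrable, and $\mathbb Q=\mathcal E_\infty\mathbb P$ is a weak solution of (3). It is unique by the same localization. The output limit exists $\mathbb P$-almost surely, and therefore $\mathbb Q$-almost surely.

The first bound in (a) follows from (4) and $F\ge0$. The second follows from Pinsker's inequality and
$$\mathrm{KL}(\mathbb Q\,\|\,\mathcal E_\tau\mathbb P)=\tfrac12\mathbb E\int_\tau^\infty w^2q^2dA .$$

For (b), use (4) under $\mathbb P$ to get
$$\log\mathcal E_s=\omega(F_0-F_s)-\tfrac12\omega(\omega+1)\int_0^sq^2dA\le\omega F_0.$$

For (c), equation (4) shows that $e^Nr$ and $e^{N/2}\sqrt r\,e^{A/8}$ are positive local martingales. This gives the first two claims. Since $q\le\sqrt r/2$, we have $d(e^{N/2})\le\frac\omega4e^{N/2}\sqrt r\,dA$. So $e^{N/2}(1+2\omega\sqrt r)$ is a supermartingale, and its initial value is at most $e^L$. ∎

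### A.3 Result I: the total effect on the log-odds

Regard $q$ as a function of $\ell$, and put $v(\ell)=\sqrt{(2\omega+1)e^\ell}$.

**Lemma 2.** *The bounds (2) hold. There are a function $f$ with $0\le f\le2\kappa v$ and a centred martingale $M$ such that, for every bounded stopping time $\tau$,*
$$N_\tau+f(\ell_\tau)\le n+M_\tau,\qquad \mathbb EM_\tau^2\le96n^2/L .$$
*The first relation is an equality if $w\equiv\omega$. In particular, $\mathbb EN_\tau\le n$ and $\mathbb EN_\tau^2\le(1+96/L)n^2$.*

*Proof.* Define
$$\psi(x)=\int_x^\infty2\omega q(y)\exp\Big(-\int_x^y(1+2\omega q)\Big)dy,\qquad f(\ell)=\int_{-\infty}^\ell\psi .$$
Then $\psi'=(1+2\omega q)\psi-2\omega q$. Substituting $r=e^x$ and $\rho=e^y$ shows that $f(\ell_0)=n$.

We can write $\psi(x)=\mathbb E\,\chi(x+T)$, where
$$\chi=\frac{2\omega q}{1+2\omega q}=\frac{\kappa v^2}{1+v^2}$$
and $T\ge0$ has hazard rate $1+2\omega q(x+\cdot)\ge1$. The function $\chi$ is increasing, $\chi\le\kappa\min(1,v/2)$, and $\mathbb E\,e^{T/2}\le2$. Hence
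$$\frac{\kappa v^2}{1+v^2}\le\psi\le\kappa\min(1,v).$$
Integrating gives $f\le2\kappa v$ and
$$\kappa\log(1+v^2)\le f\le\kappa\big(2+\log(1+v^2)\big).$$
Since $\max(2,e^L/2)\le1+v(\ell_0)^2\le e^L$, this proves (2).

By (4) and the equation for $\psi'$,
$$d\big(N+f(\ell)\big)=-\psi\,g\cdot dB-(\omega-w)\,q\,(1-\psi)\,dA .$$
The last term is non-positive, and it vanishes if $w\equiv\omega$. Take $M=-\int\psi\,g\cdot dB$.

To bound its variance, let $\tilde f=2\log(1+v)$. Then $\tilde f'=v/(1+v)$ and $\tilde f''\le\tilde f'/2$, so the drift of $\tilde f(\ell)$ is at most $-\frac14\tilde f'\,dA$. Therefore
$$\mathbb E\int_0^\infty\tilde f'\,dA\le4\tilde f(\ell_0)\le8\log(2e^{L/2})\le12L.$$
As $\psi^2\le2\kappa^2\tilde f'$, we obtain $\mathbb EM_\tau^2\le24\kappa^2L\le96n^2/L$. ∎

## Appendix B. Result II: the window in which guidance acts

Assume (A1)–(A4). Fix $\delta\in(0,1/4)$, and set
$$\varepsilon=\frac{\delta^2}{48b^5},\qquad s_0=\frac{\varepsilon^2}{36},\qquad \tau=s_0\wedge\inf\{s:|Y_s|\ge\varepsilon\sqrt d\}.$$
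Note that $b^3s_0\le\delta/4$. Below, exponential rates $c$ and $o(1)$ terms may depend on $\delta$, but constants $C$ do not.

**Lemma 3.** *On $[0,\tau]$, we have $\mathbf e\cdot g\ge(1-\delta)\gamma$ and $|g|\le4b\sqrt d$. Consequently,*
$$V_\tau\le\frac{N_\tau}{(1-\delta)\gamma}.\tag{5}$$
*For large $d$,*
$$\mathbb Q(\tau<s_0)\le e^{-cd},\qquad \mathbb Ef(\ell_\tau)\le\kappa e^{-cd},\qquad \mathrm{TV}(\mu^w,\mu^{w,\tau})\le\kappa e^{-cd}.$$

*Proof.* By convex order, $\mu$ also satisfies the bound in (A3). Take $\rho\in\{\mu,\nu\}$, $s\le s_0$ and $|y|\le\varepsilon\sqrt d$. Let $H=\mathrm{KL}(\rho_{s,y}\|\rho)$, which is finite.

The entropy inequality $\mathbb E_{\rho_{s,y}}h\le H+\log\mathbb E_\rho e^h$ gives $\mathbb E_{\rho_{s,y}}|X|^2\le bH+b^2d$. Also $\mathbb E_\rho|X|^2\le b^2d$. Bounding $\log Z_\rho$ from below by Jensen's inequality yields
$$H\le|y|\big(\sqrt{bH}+2b\sqrt d\big)+\tfrac12sb^2d .$$
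Hence $H\le b|y|^2+4b|y|\sqrt d+sb^2d\le6b^2\varepsilon d$, and so $|a_\rho|\le2b\sqrt d$.

Apply the entropy inequality to multiples of $\mathbf e\cdot X$, using (A2) and the sub-Gaussianity of $\mu$. Each of $\mathbf e\cdot a_\nu+\gamma$ and $-\mathbf e\cdot a_\mu$ is then at most
$$\sqrt{12b^3\varepsilon d}=\frac{\delta\sqrt d}{2b}\le\frac{\delta\gamma}2.$$
This proves the bounds on $g$. Inequality (5) follows from $dV=dN/|g|$.

Next, $\int_0^\tau|a_\mu|\,ds\le\varepsilon\sqrt d/3$. So $\tau<s_0$ forces either $\sup_{s\le s_0}|B_s|\ge\varepsilon\sqrt d/3$ or $V_\tau\ge\varepsilon\sqrt d/3$.

- Doob's inequality for $\exp(|B_s|^2/4s_0)$ bounds the probability of the first event by $2^{d/2}e^{-d}$.
- The second event implies $N_\tau\ge\varepsilon d/(4b)$. By Lemma 1(c), its probability is at most $e^{L-\varepsilon d/(8b)}$.

On $\{\tau=s_0\}$, we have $A_\tau\ge\gamma^2s_0/2$. Lemma 1(c) and Cauchy–Schwarz give
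$$\mathbb E\sqrt{r_\tau}\le\sqrt{r_0}\,\big(e^{-\gamma^2s_0/16}+\mathbb Q(\tau<s_0)^{1/2}\big)\le e^{-cd}.$$
The remaining claims follow from $f\le2\kappa e^{L/2}\sqrt r$, $F\le\sqrt r$, $\omega/\sqrt{4\omega+2}\le\kappa e^{L/2}$, Lemma 1(a) and (A4). ∎

Write $\vartheta=n/\gamma$. Conditions (A2) and (A3) imply $\gamma\le b\sqrt d$, so $\vartheta\asymp\Lambda/\sqrt d$. Errors of size $\kappa e^{-cd}$ are therefore $o(\min(1,\vartheta))$, and we may replace $\mu^w$ by $\mu^{w,\tau}$ in Appendices C and D. Lemmas 2 and 3 also give
$$\|V_\tau\|_2\le C\vartheta,\qquad\text{and}\qquad \mathbb EN_\tau=(1-o(1))\,n\ \text{ if }w\equiv\omega.\tag{6}$$

## Appendix C. Result III and the proof of Theorem 1

For bounded measurable $h$, let $u(s,y)=\int h\,d\mu_{s,y}$. Then $\nabla u=\operatorname{Cov}_{\mu_{s,y}}(h,X)$, and $u(s,Y_s)$ is a $\mathbb P$-martingale. Under $\mathbb Q$, therefore, $du=\nabla u\cdot(dB+dD)$ and
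$$\mu^{w,\tau}(h)-\mu(h)=\mathbb E\int_0^\tau\nabla u\cdot dD.\tag{7}$$

If $0\le h\le1$ and $0<u<1$, then
$$|\nabla u|\le\sigma\varphi(\Phi^{-1}(u)).\tag{8}$$
Indeed, let $\xi$ be the centred projection of $X\sim\mu_{s,y}$ on a unit vector, and let $k=-\sigma\Phi^{-1}(u)$. By convex order,
$$\mathbb E[h\xi]\le\mathbb E(\xi-k)_++ku\le\mathbb E(\sigma G-k)_++ku=\sigma\varphi(\Phi^{-1}(u)).$$
Equations (7) and (8) give
$$\mathrm{TV}(\mu^{w,\tau},\mu)\le\frac{\sigma\,\mathbb EV_\tau}{\sqrt{2\pi}}.\tag{9}$$
So far we have used only (A1) and the boundedness of $\tau$.

### C.1 The upper bound

By passing to subsequences, we may assume that $\vartheta\to0$ or that $\vartheta$ is bounded below.

If $\vartheta\to0$, then (5), (9) and Lemma 2 bound the error by $\sigma\vartheta/((1-\delta)\sqrt{2\pi})$. Since $\Psi(x)\sim x/\sqrt{2\pi}$ as $x\to0$, and $\delta$ is arbitrary, the claim follows.

If $\vartheta$ is bounded below, then $L\to\infty$. Put $\beta=\frac{1+\delta}{1-\delta}\sigma\vartheta$. By (5) and Lemma 2,
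$$\mathbb Q(\sigma V_\tau>\beta)\le\mathbb Q(M_\tau>\delta n)\le\frac{96}{\delta^2L}\to0.$$

Let $h$ be the indicator of a set with $0<\mu(h)<1$. The other sets are trivial because $\mu^{w,\tau}\ll\mu$. Consider
$$\Xi_s=\Phi\big(\Phi^{-1}(u(s,Y_s))+\beta-\sigma V_s\big),$$
stopped at $\tau'=\tau\wedge\inf\{s:\sigma V_s>\beta\}$.

For $\beta'\ge0$, the map $u\mapsto\Phi(\Phi^{-1}(u)+\beta')$ has derivative $\varphi(x+\beta')/\varphi(x)$, where $x=\Phi^{-1}(u)$. This derivative decreases in $u$, so the second-order Itô term is non-positive. By (8), the drift of $\Xi$ due to $dD$ is at most $\sigma\varphi(x+\beta')\,dV$. The term $-\sigma V_s$ contributes exactly the negative of this amount.

Thus $\Xi$ is a bounded supermartingale up to $\tau'$. It satisfies $\Xi\ge u$, and $\tau'=\tau$ on $\{\sigma V_\tau\le\beta\}$. Hence
$$\mu^{w,\tau}(h)\le\Phi\big(\Phi^{-1}(\mu(h))+\beta\big)+\mathbb Q(\sigma V_\tau>\beta).$$
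Since $\sup_x[\Phi(x+\beta)-\Phi(x)]=\Psi(\beta)$, the error is at most $\Psi(\beta)+o(1)$. Concavity gives $\Psi(\beta)\le\frac{1+\delta}{1-\delta}\Psi(\sigma\vartheta)$.

Letting $\delta\downarrow0$ proves (i), and with it the upper bound in (ii). ∎

### C.2 The lower bound

Take $\delta=1/8$. Let $T=\mathbf e\cdot\nabla U$, which is $b$-Lipschitz. Integration by parts gives
$$\bar T(s,y):=\int T\,d\mu_{s,y}=\mathbf e\cdot(y-sa_\mu),\qquad \nabla\bar T=\big(I-s\operatorname{Cov}(\mu_{s,y})\big)\mathbf e .$$
In particular, $|\nabla\bar T|\le1$. On $[0,\tau]$, Lemma 3 gives
$$\nabla\bar T\cdot g\ge(1-\delta)\gamma-4b\sigma^2s_0\sqrt d\ge\gamma/2.$$
Since $dD=g\,dN/|g|^2$, it follows that
$$\nabla\bar T\cdot dD\ge\frac{dN}{32b^3\sqrt d}.\tag{10}$$
Also $\bar T(s,Y_s)=\int_0^s\nabla\bar T\cdot(dB+dD)$. Doob's inequality and (6) then give $\|\sup_{s\le\tau}|\bar T|\|_2\le C(1+\vartheta)$.

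Let $h$ be $T$ clipped to $[-R,R]$. The Poincaré inequality, used twice, gives
$$\operatorname{Var}_{\mu_{s,y}}(T-h)\le\sigma^2b^2\mu_{s,y}(|T|>R)\le\sigma^2b^2\,\frac{\bar T^2+\sigma^2b^2}{R^2}.$$
Hence $|\nabla\bar T-\nabla u|=|\operatorname{Cov}_{\mu_{s,y}}(T-h,X)|\le C(1+|\bar T|)/R$. Combining (6), (7), (10) and Cauchy–Schwarz,
$$2R\,\mathrm{TV}(\mu^{\omega,\tau},\mu)\ge\mu^{\omega,\tau}(h)-\mu(h)\ge c\vartheta-\frac{C(1+\vartheta)\vartheta}{R}.$$
Choose $R$ to be a large constant times $1+\vartheta$. The error is then at least $c'\vartheta/(1+\vartheta)$.

Finally, suppose $\vartheta\to\infty$. Then $L\to\infty$, and $N_\tau/n\to1$ in probability by Lemmas 2 and 3. By (10), $\bar T(\tau,Y_\tau)\to\infty$ in probability. The variance of $T$ under every $\mu_{s,y}$ is at most $\sigma^2b^2$. So $T\to\infty$ in probability under $\mu^{\omega,\tau}$, whereas under $\mu$ it is centred with bounded variance. The error therefore tends to $1$. ∎

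## Appendix D. Gaussian mixtures: proof of Theorem 2

Take $b$ large enough for (A1)–(A3) and $b\ge\sigma^{-2}$. In part (b), we check below that this is possible.

Here $a_\mu=\sigma_s^2y$. The process $z_s=Y_s/(1+\sigma^2s)$ splits as $z=W+J$, where
$$W_s=\int_0^s\frac{dB_{s'}}{1+\sigma^2s'},\qquad J_s=\int_0^s\frac{dD_{s'}}{1+\sigma^2s'}.$$
Thus $\mu^{\omega,\tau}=\mathbb E\,\mathcal N(\sigma^2(W_\tau+J_\tau),\sigma_\tau^2I)$.

Replacing $J_\tau$ by $\vartheta\mathbf e$ in this mixture gives the law of $\sigma^2(W_\infty+\vartheta\mathbf e)$, which is $\mathcal N(\sigma^2\vartheta\mathbf e,\sigma^2I)$. Comparing the two mixtures term by term,
$$\mathrm{TV}\big(\mu^{\omega,\tau},\mathcal N(\sigma^2\vartheta\mathbf e,\sigma^2I)\big)\le\sigma\,\mathbb E|J_\tau-\vartheta\mathbf e|.\tag{11}$$

In both models we will prove that
$$\mathbb E[\mathbf e\cdot J_\tau]\ge(1-C\delta-o(1))\,\vartheta.\tag{12}$$
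This suffices when $L\to\infty$. Indeed, $|J_\tau|\le V_\tau$, so (5) and Lemma 2 give $\mathbb E|J_\tau|^2\le(1+C\delta+o(1))\vartheta^2$. With (12), this yields $\mathbb E|J_\tau-\vartheta\mathbf e|^2\le(C\delta+o(1))\vartheta^2$. Since $\delta$ is arbitrary, (11) implies
$$\mathrm{TV}\big(\mu^\omega,\mathcal N(\sigma^2\vartheta\mathbf e,\sigma^2I)\big)=o(\vartheta).\tag{13}$$
For bounded $\vartheta$, this gives $\mathrm{TV}(\mu^\omega,\mu)\sim\Psi(\sigma\vartheta)$. For $\vartheta\to\infty$, the same conclusion follows from Theorem 1(ii).

### D.1 Two Gaussians

Here $g=\gamma\mathbf e/(1+\sigma^2s)$, so $J=N\mathbf e/\gamma$. Then (12) follows from (6).

It remains to treat bounded $L$, where $\vartheta\to0$. Take $h=\mathbf 1\{\mathbf e\cdot x>0\}$, so that $u=\Phi(\sigma_s\,\mathbf e\cdot y)$. Let $z^*=\sup_{s\le\tau}|\mathbf e\cdot z_s|$. Then $\|z^*\|_2\le2\sqrt{s_0}+\|V_\tau\|_2\le2\sqrt\delta+o(1)$.

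Using $\varphi(x)\ge\varphi(0)(1-|x|)$, we get
$$\nabla u\cdot dD=\sigma\sqrt{1+\sigma^2s}\;\varphi\big(\sigma\sqrt{1+\sigma^2s}\;\mathbf e\cdot z\big)\frac{dN}{\gamma}\ge\frac{\sigma(1-2\sigma z^*)}{\gamma\sqrt{2\pi}}\,dN .$$
By (6), (7) and Cauchy–Schwarz, the error is at least $(1-C\sqrt\delta-o(1))\,\sigma\vartheta/\sqrt{2\pi}$. Together with Theorem 1(i), this proves (a). ∎

### D.2 Many Gaussians

Since $\log K=o(d)$, Gaussian tail bounds and a union bound show that, with probability tending to one,
$$\max_k\big||m_k|^2-d\big|=o(d),\qquad\max_{k\ge2}|m_1\cdot m_k|=o(d).$$
On this event, (A1)–(A4) hold for a fixed $b$, with
$$\mathbf e=\frac{m_1}{|m_1|},\qquad\gamma=\min_{k\ge2}\mathbf e\cdot(m_1-m_k)\sim\sqrt d .$$
Moreover, $L\sim\log K$ and $\vartheta\sim\kappa L/\sqrt d$.

After translation by $-m_1$, and with $\tilde s=s/(1+\sigma^2s)$,
$$\ell=\log\sum_{k\ge2}\exp\Big((m_k-m_1)\cdot z-\tfrac12\tilde s\,|m_k-m_1|^2\Big),\qquad g=\frac{m_1-\bar m}{1+\sigma^2s}.\tag{14}$$
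Here $\bar m$ is a convex combination of $m_2,\dots,m_K$. We show that guidance acts at full strength until
$$s_*=\frac{(1-\delta)L}{(\omega+\frac12)d}.$$
Put $x^2=\tilde s_*d\sim s_*d$. Then $x^2\le2(1-\delta)L$.

**Many rivals survive.** Let $\zeta=\delta/8$. Let $E$ be the event that at least $\frac12(K-1)\Phi(-x)$ indices $k\ge2$ satisfy
$$m_k\cdot z_{s_*}\ge(1-\zeta)x^2.$$
Under $\mathbb P$, the vector $z_{s_*}\sim\mathcal N(0,\tilde s_*I)$ is independent of the centres. Its norm is at least $(1-\zeta)x$, except with probability $e^{-cd}$.

Given such a vector, the number of these indices is binomial, with mean at least
$$(K-1)\Phi(-x)=e^{L-x^2/2+o(L)}\ge e^{\delta L/2}.$$
By Chernoff's bound, the average of $\mathbb P(E^c)$ over the centres is at most
$$e^{-cd}+\exp(-e^{\delta L/2}/8)=o(K^{-\omega}).$$
Lemma 1(b) now shows that $\mathbb Q(E^c)\to0$ in probability over the centres.

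**The log-odds stay large.** By (14), $m_1\cdot J_{s_*}\le(1+o(1))\,\omega x^2$. Under $\mathbb Q$, the term $m_1\cdot W_{s_*}$ is a centred Gaussian with variance $O(L)$. On $E$, with probability tending to one, (14) therefore gives
$$\ell_{s_*}\ge\big(L-\tfrac12x^2\big)+(1-\zeta)x^2-x^2-\omega x^2-o(L)\ge(\delta-2\zeta-o(1))L\ge\tfrac12\delta L .$$

Recall that $r$ is a positive supermartingale. By optional stopping, the probability that $\ell$ falls to $\delta L/4$ before $s_*$ and then satisfies $\ell_{s_*}\ge\delta L/2$ is at most $e^{-\delta L/4}$. So, with probability tending to one, $q\ge1-e^{-\delta L/4}$ on $[0,s_*]$ and $\tau=s_0>s_*$.

On that event, Lemma 3 gives
$$\mathbf e\cdot J_\tau\ge(1-C\delta-o(1))\,\omega\gamma s_*\ge(1-C'\delta-o(1))\,\vartheta .$$
Since $\mathbf e\cdot J_\tau\ge0$ always, (12) holds in probability over the centres. This proves the first claim of (b).

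The second claim follows from (13), because $\vartheta\mathbf e=(1+o(1))\,\kappa(\log K)\,m_1/d$. ∎

## Appendix E. Finite dimension: proof of Theorem 3

Put $L_K=\log(K/p)$. Let $\rho_1$ and $\rho_k$ be the laws of $sX+\sqrt s\,G$ for $X\sim\mu$ and $X\sim\mu_k$. Consider the hyperplane bisecting the segment between their means.

For $s\le\sigma^{-2}$, each law gives the far side of this hyperplane mass at most
$$\exp\Big(-\frac{s\Delta^2}{8(1+\sigma^2s)}\Big)\le e^{-s\Delta^2/16}.$$
Cauchy–Schwarz on each side gives $\int\sqrt{d\rho_1\,d\rho_k}\le2e^{-s\Delta^2/32}$.

Now $F\le\sqrt r\le\sum_k\sqrt{(p_k/p)\,d\rho_k/d\rho_1}$. By Lemma 1(b),
$$\mathbb EF_s\le2p^{-\omega}\sqrt{K/p}\;e^{-s\Delta^2/32}.$$
Set $s_1=64(1+\omega)L_K/\Delta^2$. Then
$$\mathbb EF_s\le2e^{-s\Delta^2/64}\qquad\text{for }s_1\le s\le\sigma^{-2}.\tag{15}$$

If $s_1>\sigma^{-2}$, apply Lemma 1(a) with $\tau=0$. The error is at most
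$$\omega\sqrt{\frac{L_K\,\sigma^2s_1}{4\omega+2}}\le C\,\frac{\sigma\omega L_K}{\Delta}.$$

Otherwise, take $\tau=\sigma^{-2}$. Lemma 1(a) and (15) give
$$\mathrm{TV}(\mu^\omega,\mu^{\omega,\tau})\le\omega e^{-\Delta^2/(128\sigma^2)}\le C\sigma\omega/\Delta .$$
Divide $[0,\tau]$ into blocks starting at $js_1$, for $j=0,1,\dots$. By Cauchy–Schwarz and Lemma 1(a), block $j$ contributes at most
$$\omega\sqrt{\frac{s_1\,\mathbb EF_{js_1}}{\omega+1/2}}\le C\,\frac{\omega\sqrt{L_K}}{\Delta}\sqrt{\mathbb EF_{js_1}}$$
to $\mathbb EV_\tau$. We have $F_0\le L_K$, and (15) gives $\mathbb EF_{js_1}\le2^{1-j}$ for $j\ge1$. Summing yields $\mathbb EV_\tau\le C\omega L_K/\Delta$, and (9) completes the proof. ∎
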